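# Provable Identifiability of Nonlinear CCA Without Parametric Priors or Canonical Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Matthes and Shen proved that nonlinear Canonical Correlation Analysis (CCA) recovers latent variables up to an affine map under three hypotheses: a Gaussian or Lancaster prior, a representation of exactly the latent dimension, and a dominance condition on the canonical correlations. We keep their objective and remove all three. For independent latent factors with compact conditional expectation operators and maximal correlations below one, an explicit linear readout turns every sufficiently wide CCA maximizer into an orthogonal mixture of features of the individual factors. For Gaussian priors this gives affine identifiability for every canonical spectrum, at the smallest possible width. For general irreducible factors, a further linear step separates the factors, up to rotations of Gaussian factors with equal correlation. The generators need only be injective and measurable. The readout is stable under approximate optimization and sampling error.

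## 1 INTRODUCTION

Independent latent factors cannot in general be recovered from a single nonlinear mixture (Hyvärinen and Pajunen, 1999). A second, dependent view can make recovery possible. Nonlinear CCA uses such a view by learning two whitened representations that are as correlated as possible.

Han et al. (2026a) gave an affine identifiability theorem for this method. Suppose that the latents are jointly Gaussian, with canonical correlations $1>\rho_1\ge\dots\ge\rho_d>0$. If the encoders have $d$ outputs and $\rho_d>\rho_1^2$, then every maximizer is affine in the latents. Their argument extends to Lancaster laws, whose canonical functions are polynomials.

These hypotheses are restrictive. If $\rho_1=0.95$, dominance requires every correlation to exceed $0.9025$. Without it, polynomials of strong factors displace the weak factors. A wider encoder retains the weak factors but mixes them with those polynomials, and Han et al. (2026b) leave the isolation of these components to future work. For a general prior there is no polynomial expansion to start from. We therefore ask: *what does nonlinear CCA identify when neither the family of the prior nor its spectrum is prescribed?*

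Our answer is to discard the canonical functions that are quadratic polynomials in more strongly correlated ones. This removes all interactions between factors and loses no information. Our contributions are as follows.

1. We show that the remaining canonical functions form a direct sum over the factors (Proposition 1). Hence a linear readout of any sufficiently wide maximizer reduces the nonlinear mixing to an orthogonal one (Theorem 1).
2. We deduce affine identifiability for every Gaussian spectrum and determine the exact width required (Corollary 1). The theorem of Han et al. is the case where this width equals $d$.
3. We resolve the remaining orthogonal ambiguity, except among Gaussian factors with equal correlation (Theorem 2).
4. We bound the error of the readout for approximate maximizers and finite samples (Theorem 3).

## 2 RELATED WORK

**Disentangled Representation Learning.** Temporal or multi-view dependence makes nonlinear independent component analysis identifiable under suitable conditions (Hyvärinen and Morioka, 2017; Gresele et al., 2019; Hälvä et al., 2021; Schell and Oberhauser, 2023). Those results assume smooth mixing and nondegenerate derivatives of log-densities. We assume compactness of an operator instead, and allow measurable mixing and discrete or multidimensional factors. For linear mixing, Gutch and Theis (2012) proved that decompositions into irreducible independent subspaces are unique up to a Gaussian part. Our Lemma 2 is a version of that result.

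**Nonlinear CCA.** The description of CCA maximizers by singular functions is classical (Lancaster, 1958; Buja, 1990). Han et al. (2026b) extend the Gaussian identifiability theory to several views, still under dominance. Klindt et al. (2026) prove exact and approximate linear identifiability for Gaussian latents with a common correlation, and Nicollier et al. (2026) treat other latent geometries.

Wang and Gao (2026) show that dominance is necessary for whitened encoders of matched width. They also cover every Gaussian spectrum, but only by constraining the embedding pair to be jointly Gaussian and assuming that the encoder loses no information. We need neither condition, nor a Gaussian prior.

**Products of Eigenfunctions.** It is well known that eigenfunctions multiply across independent factors. Sprekeler et al. (2014) use this in slow feature analysis, extracting scalar sources one at a time and projecting out their nonlinear transforms. Zhang et al. (2021) factor isometrically embedded product manifolds by searching for eigenvectors close to a product of two others. Blau and Michaeli (2017) and Dsilva et al. (2018) avoid coordinates that are predictable from earlier ones.

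The idea of pruning a spectral representation comes from these works. We contribute an exact rule on whole eigenspaces, with a proof that it is additive and lossless for general factor laws and arbitrary eigenvalue coincidences. The additivity parallels that of indecomposables in tensor products of graded algebras (Milnor and Moore, 1965).

## 3 CANONICAL CORRELATION ANALYSIS FOR GENERAL LATENT FACTORS

**Notations.** $L^2(x)$ is the space of square-integrable functions of $x$. Random variables and σ-fields are identified up to null sets. Primes denote the second view.

### 3.1 Data Generating Process

Let $s=(s_1,\dots,s_m)$ and $s'=(s'_1,\dots,s'_m)$ have entries in standard Borel spaces. We observe $x=g(s)$ and $x'=g'(s')$, where $g,g'$ are injective Borel maps into Euclidean spaces.

The pair $(s_i,s'_i)$ is the $i$-th *factor*. Define $T_i:L^2(s_i')\to L^2(s_i)$ by $T_ih=\mathbb E[h\mid s_i]$. Its norm $\rho_i$ on centered functions is the maximal correlation of the factor.

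**Assumption 1 (Independent Non-degenerate Factors).** The factors are mutually independent. Each $T_i$ is compact, and each $\rho_i<1$.

Compactness holds whenever the law of a factor has a square-integrable density with respect to the product of its marginals. The Gaussian model of Han et al. satisfies Assumption 1 in canonical coordinates.

**Remark 1 (Shared Parts).** Let $\mathcal S_i$ and $\mathcal S_i'$ be the σ-fields generated by the ranges of $T_i$ and $T_i^*$. We call them the *shared part* of factor $i$. If distinct values of $s_i$ give distinct conditional laws of $s_i'$, then $\mathcal S_i=\sigma(s_i)$. In general only the shared part can be identified (Section 4).

### 3.2 Canonical Correlation Analysis

**CCA Population Objective.** Fix a width $k$. Among centered $z=f(x)$ and $z'=f'(x')$ in $\mathbb R^k$ with identity covariances, CCA maximizes
$$J(z,z')=\sum_{r=1}^k\sigma_r\big(\mathbb E[zz'^\top]\big),$$
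where $\sigma_r$ is the $r$-th singular value. An *$\epsilon$-maximizer* is a feasible pair within $\epsilon$ of the supremum. Restricting to $L^2$-dense encoder classes does not change the supremum (Han et al., 2026a, Proposition 1), so our guarantees also cover those classes.

Let $Th=\mathbb E[h\mid x]$ for $h\in L^2(x')$, and let $A=(TT^*)^{1/2}$. For $0<\lambda\le1$, put $\mathcal H_\lambda=\ker(A-\lambda)$. The space $\mathcal H_1$ consists of the constants. A *level* is a number $\lambda\in(0,1)$ with $\mathcal H_\lambda\ne0$. For a cutoff $\tau\in(0,1)$, set
$$N(\tau)=\sum_{\tau\le\lambda<1}\dim\mathcal H_\lambda<\infty .$$

Write $\mathcal H_{>\lambda}=\bigoplus_{\lambda<\mu\le1}\mathcal H_\mu$. For $0<\lambda<1$, define
$$\mathcal D_\lambda=\mathcal H_\lambda\cap\operatorname{span}\{uv:u,v\in\mathcal H_{>\lambda}\},\qquad \mathcal P_\lambda=\mathcal H_\lambda\ominus\mathcal D_\lambda ,$$
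where $\ominus$ denotes the orthogonal complement. We call the elements of $\mathcal P_\lambda$ *primitive*. Replacing $T$ by $T^*$ defines the primed spaces. Replacing it by $T_i$ defines $\mathcal H_{i,\lambda}$, $\mathcal D_{i,\lambda}$ and $\mathcal P_{i,\lambda}$.

**Linear Readout.** The following procedure uses only the law of $(z,z')$, the cutoff $\tau$ and a tolerance $\eta\ge0$.

- **R1.** Rotate $z$ and $z'$ so that $\mathbb E[zz'^\top]=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Let $\bar z$ consist of the coordinates with $\sigma_r\ge\tau-\eta$. Cut $\bar z$ into blocks wherever $\sigma_r-\sigma_{r+1}>\eta$.
- **R2.** For each block $v$, let $u$ collect all earlier coordinates. Put $q=(1,u)\otimes(1,u)$ and $\omega=(1+|\bar z|^2)^{-2}$. Let $G_{vq}=\mathbb E[\omega vq^\top]$, and define $G_{vv},G_{qv},G_{qq}$ likewise. Form
$$M=G_{vv}-G_{vq}G_{qq}^{+}G_{qv},$$
where $+$ inverts the eigenvalues above $\eta$ and sets the others to zero.
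- **R3.** Output $b^\top v$, where $b$ runs over orthonormal eigenvectors of $M$ with eigenvalue above $\eta$.

The output is $y=Rz$, for a matrix $R$ with orthonormal rows. The second view gives $y'=R'z'$. Step R2 is a weighted quadratic regression, and the weight makes all its expectations finite. We take $\eta=0$ until Section 3.5.

### 3.3 Population Identifiability

The spaces $\mathcal P_\lambda$ are defined from the observations alone. The next result expresses them in terms of the factors.

**Proposition 1 (Additivity and Generation).** Under Assumption 1, the following hold.

1. **Additivity.** $\mathcal P_\lambda=\bigoplus_{i=1}^m\mathcal P_{i,\lambda}$ for every $\lambda\in(0,1)$.
2. **Generation.** Every element of $\mathcal H_\lambda$ is a polynomial in primitive functions of levels at least $\lambda$. The spaces $\mathcal P_{i,\lambda}$, $0<\lambda<1$, together generate $\mathcal S_i$.
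3. **Leading Level.** If $\rho_i>0$, then $\mathcal P_{i,\rho_i}=\mathcal H_{i,\rho_i}$.

*Proof sketch.* A product involving several factors is a product of two functions of higher level. Conditioning on one factor preserves quadratic relations. See Appendix B.1. ∎

Let $\phi_i^\tau(s_i)$ list an orthonormal basis of $\bigoplus_{\lambda\ge\tau}\mathcal P_{i,\lambda}$, and define $\phi_i'^\tau(s_i')$ likewise. These feature maps depend only on $\tau$ and the law of factor $i$.

**Theorem 1 (Population Identifiability).** Let Assumption 1 hold, let $\tau\in(0,1)$, and let $k\ge N(\tau)$. For every maximizer of $J$, there are orthogonal matrices $Q,Q'$ such that
$$y=Q\,\big(\phi_1^\tau(s_1),\dots,\phi_m^\tau(s_m)\big),\qquad y'=Q'\big(\phi_1'^\tau(s'_1),\dots,\phi_m'^\tau(s'_m)\big).$$
Moreover, $\bar z$ is a polynomial function of $y$, and $\sigma(\phi_i^\tau(s_i))$ increases to $\mathcal S_i$ as $\tau\downarrow0$. The same holds in the second view.

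*Proof sketch.* The blocks of R1 are orthonormal bases of the spaces $\mathcal H_\lambda$, and the kernel of $M$ represents $\mathcal D_\lambda$. Proposition 1 then applies. See Appendix B.2. ∎

The width condition can be checked from the maximizer: it holds for every $\tau>\sigma_k$. The number of factors need not be known.

**Corollary 1 (Affine Identifiability for Every Spectrum).** Let $s,s'\in\mathbb R^d$ be jointly Gaussian, with means $\mu,\mu'$, positive definite marginal covariances $\Sigma,\Sigma'$, and canonical correlations $1>\rho_1\ge\dots\ge\rho_d>0$. Put
$$k^*=N(\rho_d)=\#\Big\{n\in\mathbb N_0^d\setminus\{0\}:\ \prod_i\rho_i^{n_i}\ge\rho_d\Big\}.$$

1. **Recovery.** Let $\tau\le\rho_d$ and $k\ge N(\tau)$; for example, $\tau=\rho_d$ and $k\ge k^*$. For every maximizer there are $Q,Q'\in O(d)$ with
$$y=Q\,\Sigma^{-1/2}(s-\mu),\qquad y'=Q'\,\Sigma'^{-1/2}(s'-\mu').$$
2. **Optimal Width.** If $k<k^*$, some maximizer is independent of the $d$-th pair of canonical coordinates. No post-processing of it recovers that pair.
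3. **Lancaster Priors.** The conclusion of part 1 also holds, for $k\ge N(\tau)$, for real factors that satisfy Assumption 1 and the following condition. The levels of factor $i$ in $[\tau,1)$ are $\lambda_{i,1}>\dots>\lambda_{i,r_i}$ with $r_i\ge1$, and in each view the $n$-th eigenspace is spanned by a polynomial of degree $n$.

If $\rho_d>\rho_1^2$, then $k^*=d$. At $k=d$ the matrix $R$ is orthogonal, so $z$ itself is affine. This is Theorem 1 of Han et al. (2026a).

Part 3 covers the additive Poisson, gamma and negative binomial models $s_i=a_i+c_i$, $s'_i=b_i+c_i$, for every $\tau\le\min_i\rho_i$. Their canonical functions are polynomials (Eagleson, 1964). The degree-$n$ correlation is $\rho_i^n$ in the Poisson case. In the other two cases it is $(\gamma)_n/\sqrt{(\alpha+\gamma)_n(\beta+\gamma)_n}$, where $\alpha,\beta,\gamma>0$ are the shapes of $a_i,b_i,c_i$ and $(\cdot)_n$ is the rising factorial. Both sequences decrease strictly to zero.

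### 3.4 Factor-Level Identifiability

To recover individual factors, we must exclude those that are themselves products. Factor $i$ is *irreducible* if $\rho_i>0$ and there is no decomposition
$$\mathcal S_i=\mathcal A_1\vee\mathcal A_2,\qquad \mathcal S'_i=\mathcal A'_1\vee\mathcal A'_2\tag{1}$$
in which $\mathcal A_1\vee\mathcal A_1'$ and $\mathcal A_2\vee\mathcal A_2'$ are independent and nontrivial.

**Proposition 2 (Irreducibility Criteria).** Under Assumption 1, a factor with $\rho_i>0$ is irreducible in either of the following cases.

1. It is *leading-injective*: $\mathcal H_{i,\rho_i}$ and $\mathcal H'_{i,\rho_i}$ are lines, spanned by injective unit-variance functions $\psi_i(s_i)$ and $\psi'_i(s'_i)$.
2. The variable $s_i$ takes values in an open interval and has a positive density there, and $t\mapsto P(s_i'\in\cdot\mid s_i=t)$ is locally Lipschitz in total variation.

The proof is in Appendix B.3.

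Call a factor *Gaussian* if $\mathcal S_i=\sigma(\xi_i)$ and $\mathcal S_i'=\sigma(\xi_i')$ for a standard bivariate normal pair with positive correlation. A *Gaussian rotation* acts on each group of Gaussian factors with equal correlation, applying one orthogonal matrix to both $(\xi_i)$ and $(\xi_i')$. It preserves their joint law, so no method can detect it.

By Theorem 1, the entries of $(y,y')$ span
$$\mathcal W^\tau=\bigoplus_{\lambda\ge\tau}(\mathcal P_\lambda\oplus\mathcal P'_\lambda)=\bigoplus_i\mathcal W_i^\tau,\qquad \mathcal W_i^\tau=\operatorname{span}\big(\phi_i^\tau(s_i),\phi_i'^\tau(s_i')\big).$$
The sum across views is direct because $\max_i\rho_i<1$.

Call a subspace *graded* if it is spanned by vectors that each lie in one $\mathcal P_\lambda$ or $\mathcal P'_\lambda$. A *splitting* is a direct sum decomposition into nonzero, mutually independent, graded subspaces. It is *finest* if no part splits further. Finding a finest splitting is a linear independent subspace analysis of $(y,y')$ in which only rotations within blocks are allowed.

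**Theorem 2 (Separation of Factors).** Let Assumption 1 hold with all factors irreducible, and let $0<\tau_0\le\min_i\rho_i$.

1. **Separation at Finite Width.** There is $\tau_1\in(0,\tau_0]$ with the following property. For every $\tau\le\tau_1$ and every finest splitting $\{\mathcal V_j\}$ of $\mathcal W^\tau$, the nonzero spaces $\mathcal V_j\cap\mathcal W^{\tau_0}$ are $\mathcal W_1^{\tau_0},\dots,\mathcal W_m^{\tau_0}$, up to order and a Gaussian rotation.
2. **Explicit Width.** If all factors are leading-injective, one may take $\tau_1=\tau_0$. Width $N(\min_i\rho_i)$ then suffices, and the top levels of the parts give $\pm\psi_i(s_i)$ and $\pm\psi_i'(s_i')$, up to the same ambiguities.
3. **Uniqueness.** Any other model of the law of $(x,x')$ that satisfies these hypotheses has the same number of factors and the same shared parts, up to order and a Gaussian rotation.

*Proof sketch.* Two splittings have a common refinement outside a Gaussian subspace. A compactness argument shows that the leading features of an irreducible factor cannot be separated once $\tau$ is small. See Appendix B.4. ∎

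In particular, if CCA of width one identifies each scalar factor affinely on its own, then part 2 identifies their nonlinear mixture affinely. No relation between the correlations is required.

### 3.5 Empirical Estimation and Statistical Consistency

Write $\phi^\tau(s)=(\phi_1^\tau(s_1),\dots,\phi_m^\tau(s_m))$.

**Theorem 3 (Stability of the Readout).** Let Assumption 1 hold and let $k\ge N(\tau)\ge1$. There are $K,\eta_0>0$, depending only on the latent law, $\tau$ and $k$, such that every $\epsilon$-maximizer satisfies the following, in both views.

1. **Approximate Maximization.** Put $\delta=\sqrt\epsilon$. If $K\delta\le\eta\le\eta_0$, then $y$ has the dimension of $\phi^\tau(s)$, and
$$\min_{Q\text{ orthogonal}}\|y-Q\phi^\tau(s)\|_{L^2}\le K\delta .$$
2. **Finite Samples.** Suppose that $\mathbb E[|z|^2|z'|^2]\le B^2$ with $B\ge1$. Replace the expectations in R1 and R2 by averages over two independent samples of $n$ pairs, both independent of the encoders. For $\alpha\in(0,1)$, part 1 holds with probability at least $1-\alpha$ with $\delta=\sqrt\epsilon+B/\sqrt{\alpha n}$.

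*Proof sketch.* The blocks are $O(\delta)$-close to canonical bases, and the weight $\omega$ makes the moments in R2 Lipschitz. See Appendix B.5. ∎

The readout is therefore consistent whenever $\eta\to0$ and $\delta/\eta\to0$.

## 4 EXAMPLES

All examples are analytical.

**Gaussian Spectra Without Dominance.** Han et al. illustrate the failure of dominance with $(\rho_1,\rho_2)=(0.9,0.5)$. At width $k^*=7$, a maximizer mixes $s_2$ with six Hermite polynomials of $s_1$. The readout returns $(\pm s_1,\pm s_2)$.

For $(\rho_1,\rho_2)=(0.9,0.81)$, the functions $s_2$ and $s_1^2-1$ share a level, so correlations cannot distinguish them. The readout removes $s_1^2-1$, and width three suffices.

**Nonparametric Additive Priors.** Affine recovery extends beyond the classical families.

**Proposition 3.** Take i.i.d. variables on a bounded open interval, with a bounded, continuous, positive density. Let $a,b,c$ be sums of disjoint groups of $n_a,n_b,n_c\ge1$ of them. Then the factor $(a+c,b+c)$ has a compact operator and maximal correlation $n_c/\sqrt{(n_a+n_c)(n_b+n_c)}$. It is leading-injective, with affine $\psi,\psi'$.

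The value of the maximal correlation is due to Dembo et al. (2001) and Yu (2008). Appendix C gives a full proof. By Theorem 2, products of such factors are recovered up to permutation, scaling and shift. Each factor may have its own unknown density and correlation.

**Role of the Assumptions.** The condition $\rho_i<1$ cannot be dropped. If $s=s'$ consists of two independent fair bits, then $(s_1,\,s_1+s_2\bmod2)$ gives a second model with irreducible factors.

The restriction to shared parts is also necessary. Suppose that $s_1$ contains a uniform angle independent of everything else. Adding any function of $s_2$ to that angle preserves the latent law.

## 5 CONCLUSION

With enough width and a linear readout, nonlinear CCA identifies independent factors without a parametric prior or a dominance condition. The cost is width. For Gaussian priors, $k^*$ is necessary, and $k^*\le\binom{d+\kappa}{d}-1$ with $\kappa=\lfloor\log\rho_d/\log\rho_1\rfloor$.

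The constants in Theorem 3 are not uniform over priors. The separation step is analyzed only at the population level, and $\tau_1$ is not explicit in general. We do not study how to train an $\epsilon$-maximizer.

## References

- Blau, Y. and Michaeli, T. (2017). Non-redundant spectral dimensionality reduction. *ECML PKDD*.
- Buja, A. (1990). Remarks on functional canonical variates, alternating least squares methods and ACE. *Ann. Statist.* 18.
- Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.
- Dsilva, C. J., Talmon, R., Coifman, R. R. and Kevrekidis, I. G. (2018). Parsimonious representation of nonlinear dynamical systems through manifold learning: a chemotaxis case study. *Appl. Comput. Harmon. Anal.* 44.
- Eagleson, G. K. (1964). Polynomial expansions of bivariate distributions. *Ann. Math. Statist.* 35.
- Gresele, L., Rubenstein, P. K., Mehrjou, A., Locatello, F. and Schölkopf, B. (2019). The incomplete Rosetta Stone problem: identifiability results for multi-view nonlinear ICA. *UAI*.
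- Gutch, H. W. and Theis, F. J. (2012). Uniqueness of linear factorizations into independent subspaces. *J. Multivariate Anal.* 112.
- Hälvä, H. et al. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. arXiv:2106.09620.
- Han, Z., Matthes, S. and Shen, H. (2026a). Provable affine identifiability of nonlinear CCA under latent distributional priors. *AISTATS*; arXiv:2510.04758.
- Han, Z., Matthes, S. and Shen, H. (2026b). Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785.
- Hyvärinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *AISTATS*.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Klindt, D., LeCun, Y. and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
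- Lancaster, H. O. (1958). The structure of bivariate distributions. *Ann. Math. Statist.* 29.
- Milnor, J. W. and Moore, J. C. (1965). On the structure of Hopf algebras. *Ann. of Math.* 81.
- Nicollier, L., Meinhardt-Llopis, E., Pic, M., Musé, P. and Facciolo, G. (2026). Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656.
- Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.* 51.
- Sprekeler, H., Zito, T. and Wiskott, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. *JMLR* 15.
- Wang, C. and Gao, X. (2026). Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874.
- Yu, Y. (2008). On the maximal correlation coefficient. *Statist. Probab. Lett.* 78.
- Zhang, S., Moscovich, A. and Singer, A. (2021). Product manifold learning. *AISTATS*; arXiv:2010.09908.

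# Supplementary Material

## A OVERVIEW OF THE SUPPLEMENTARY MATERIAL

Appendix B proves the results of Section 3, and Appendix C proves Proposition 3. Arguments given for one view apply equally to the other.

## B Proofs of Main Theoretical Results

### B.1 Proof of Proposition 1

By the Lusin–Souslin theorem, $g$ and $g'$ have Borel inverses on their images. Thus $L^2(x)=L^2(s)$ and $L^2(x')=L^2(s')$, as in Han et al. (2026a). Independence gives $T=\bigotimes_iT_i$.

Choose an orthonormal eigenbasis of each $(T_iT_i^*)^{1/2}$ that contains the constant $1$. The products $u=\prod_iu_i(s_i)$ form an eigenbasis of $A$, and their eigenvalues multiply. Every nonconstant $u_i$ has eigenvalue below one. By compactness, only finitely many products have eigenvalue above any given positive number.

**1. Additivity.** For $0<\lambda<1$ we have the orthogonal decomposition
$$\mathcal H_\lambda=\mathcal I_\lambda\oplus\bigoplus_i\mathcal H_{i,\lambda},\tag{2}$$
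where $\mathcal I_\lambda$ is spanned by the basis products of eigenvalue $\lambda$ with at least two nonconstant terms.

Write such a product as one nonconstant term times the rest. The two pieces have eigenvalues $\mu,\nu<1$ with $\mu\nu=\lambda$, so $\mu,\nu>\lambda$. Hence $\mathcal I_\lambda\subseteq\mathcal D_\lambda$. Also $\mathcal D_{i,\lambda}\subseteq\mathcal D_\lambda$ by definition.

Conversely, let $u,v$ be basis products in $\mathcal H_{>\lambda}$. Then $uv$ is integrable, and
$$\mathbb E[uv\mid s_i]=u_iv_i\prod_{j\ne i}\mathbb E[u_jv_j].\tag{3}$$
The eigenvalues of $u_i$ and $v_i$ are at least those of $u$ and $v$, so $u_i,v_i\in\mathcal H_{i,>\lambda}$.

Now take $h\in\mathcal D_\lambda$. Its $\mathcal H_{i,\lambda}$-component in (2) is $\mathbb E[h\mid s_i]$, which lies in $\mathcal D_{i,\lambda}$ by (3) and linearity. Therefore
$$\mathcal D_\lambda=\mathcal I_\lambda\oplus\bigoplus_i\mathcal D_{i,\lambda}.$$
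Taking orthogonal complements in (2) proves additivity.

**2. Generation.** We have $\mathcal H_\lambda=\mathcal P_\lambda\oplus\mathcal D_\lambda$, and elements of $\mathcal D_\lambda$ are quadratic in functions of higher levels. Induction from the top level proves the polynomial statement. The same induction applies to each factor. The spaces $\mathcal H_{i,\lambda}$ with $\lambda>0$ span a dense subspace of the closed range of $T_i$, so they generate $\mathcal S_i$.

**3. Leading level.** The space $\mathcal H_{i,>\rho_i}$ consists of constants, so $\mathcal D_{i,\rho_i}=0$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $T$ on centered functions, padded with zeros. We may assume $N=N(\tau)\ge1$. Let $\Delta$ be the smallest positive difference $\lambda_r-\lambda_{r+1}$ with $r\le N$. Note that $\lambda_N>\lambda_{N+1}$. The following is a standard quantitative form of Ky Fan's principle.

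**Lemma 1 (Near-maximizers).** The maximum of $J$ is $\sum_{r\le k}\lambda_r$. Let $k\ge N$, and rotate an $\epsilon$-maximizer as in R1. Then $0\le\lambda_r-\sigma_r\le\epsilon$ for all $r\le k$. For each level $\lambda\ge\tau$, the orthogonal projectors onto $\operatorname{span}\{z_r:\lambda_r=\lambda\}$ and $\mathcal H_\lambda$ differ by at most $4\sqrt{\epsilon/\Delta}$ in Hilbert–Schmidt norm.

*Proof.* The cross-covariance is a compression of $T$ by isometries into the centered functions, so $\sigma_r\le\lambda_r$. Singular functions attain equality. This gives the maximum, and shows that the nonnegative numbers $\lambda_r-\sigma_r$ sum to at most $\epsilon$.

Let $\ell\le N$ satisfy $\lambda_\ell>\lambda_{\ell+1}$, and let $e_1,\dots,e_\ell$ be the first left singular functions. Put
$$w_j=\sum_{r\le\ell}\langle z_r,e_j\rangle^2\in[0,1],\qquad \beta=\ell-\sum_{j\le\ell}w_j.$$
Then
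$$\sum_{r\le\ell}\langle z_r,Az_r\rangle\le\sum_{j\le\ell}\lambda_jw_j+\lambda_{\ell+1}\beta\le\sum_{j\le\ell}\lambda_j-\Delta\beta .$$
The same holds in the second view, with $A'=(T^*T)^{1/2}$ and $\beta'$. The singular value expansion of $T$ gives
$$\sigma_r=\langle z_r,Tz_r'\rangle\le\tfrac12\langle z_r,Az_r\rangle+\tfrac12\langle z'_r,A'z'_r\rangle.$$
Summing over $r\le\ell$ yields $\beta+\beta'\le2\epsilon/\Delta$.

The projectors onto $\operatorname{span}(z_1,\dots,z_\ell)$ and $\operatorname{span}(e_1,\dots,e_\ell)$ are at distance $\sqrt{2\beta}\le2\sqrt{\epsilon/\Delta}$. The projector for one level is a difference of two such projectors, which proves the bound. ∎

**Proof of Theorem 1.** By Lemma 1 with $\epsilon=0$, the blocks of R1 are orthonormal bases of the spaces $\mathcal H_\lambda$ with $\tau\le\lambda<1$. For the block $v$ of level $\lambda$, the entries of $(1,u)$ span $\mathcal H_{>\lambda}$. The least squares formula gives
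$$b^\top Mb=\min_\theta\ \mathbb E\big[\omega\,(b^\top v-\theta^\top q)^2\big].$$
Since $\omega>0$, we have $Mb=0$ exactly when $b^\top v\in\mathcal D_\lambda$. The map $b\mapsto b^\top v$ is an isometry, so R3 returns an orthonormal basis of $\mathcal P_\lambda$.

By Proposition 1.1, $y$ and $\phi^\tau(s)$ are orthonormal bases of the same space. They therefore differ by an orthogonal matrix. The remaining claims follow from Proposition 1.2. ∎

**Proof of Corollary 1.** We start with part 3. The space $\mathcal H_{i,>\lambda_{i,n}}$ consists of the polynomials in $s_i$ of degree at most $n-1$. Their products span the polynomials of degree at most $2n-2$. Hence $\mathcal P_{i,\lambda_{i,n}}=0$ for $2\le n\le r_i$. Thus $\phi_i^\tau(s_i)$ is the standardized $s_i$, up to sign, and Theorem 1 applies.

For part 1, take a singular value decomposition
$$\Sigma^{-1/2}\operatorname{Cov}(s,s')\Sigma'^{-1/2}=U\operatorname{diag}(\rho_i)V^\top.$$
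Put $\bar s=U^\top\Sigma^{-1/2}(s-\mu)$ and $\bar s'=V^\top\Sigma'^{-1/2}(s'-\mu')$. The pairs $(\bar s_i,\bar s_i')$ are independent. By Mehler's formula, their canonical functions are the Hermite polynomials, with singular values $\rho_i^n$. Part 3 gives the claim, and the product basis gives the formula for $k^*$.

For part 2, consider the multi-indices counted by $k^*$ other than $(0,\dots,0,1)$. They all have $n_d=0$, and their singular values are $\lambda_1,\dots,\lambda_{k^*-1}$. The first $k$ corresponding Hermite products form a maximizer independent of $(\bar s_d,\bar s_d')$. ∎

### B.3 Proof of Proposition 2

By the definition of the shared part,
$$T_ih=\mathbb E\big[\mathbb E[h\mid\mathcal S_i']\mid\mathcal S_i\big].\tag{4}$$
Suppose that a decomposition (1) exists. On $L^2(\mathcal S_i')$, the operator $T_i$ is then the tensor product of the conditional expectations $L^2(\mathcal A_l')\to L^2(\mathcal A_l)$, $l=1,2$. Both are restrictions of $T_i$.

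**Case 1.** A product of two nonconstant singular functions has singular value at most $\rho_i^2<\rho_i$. So the line $\mathcal H_{i,\rho_i}$ lies in one tensor factor, say $L^2(\mathcal A_1)$, and then $\psi_i'\in L^2(\mathcal A_1')$. By injectivity, $\mathcal A_1\vee\mathcal A_1'=\sigma(s_i,s_i')$. Hence $\mathcal A_2\vee\mathcal A_2'$ is independent of itself, contradicting its nontriviality.

**Case 2.** If $\mathcal A_1$ and $\mathcal A_1'$ were independent, the ranges of $T_i$ and $T_i^*$ would be measurable with respect to $\mathcal A_2$ and $\mathcal A_2'$. Then $\mathcal A_1$ and $\mathcal A_1'$ would both be trivial, which is excluded. The same applies with the indices exchanged.

So for $l=1,2$ there is a bounded $\mathcal A_l'$-measurable $h_l$ such that $u_l(s_i)=T_ih_l$ is nonconstant and $\mathcal A_l$-measurable. The variables $u_1(s_i)$ and $u_2(s_i)$ are independent. The functions $u_l$ are locally Lipschitz on the interval $I$.

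Locally Lipschitz functions map null sets to null sets, and $s_i$ has a positive density. Hence Lebesgue measure on the nondegenerate interval $u_l(I)$ is absolutely continuous with respect to the law of $u_l(s_i)$. By independence, planar Lebesgue measure on $u_1(I)\times u_2(I)$ is absolutely continuous with respect to their joint law. But that law is carried by a locally Lipschitz curve, which has area zero. This is a contradiction. ∎

### B.4 Proof of Theorem 2

We use the inner product $\mathbb E[w\tilde w]$ and write $\chi(w)=\mathbb E e^{\mathrm iw}$. Call the spaces $\mathcal P_\lambda$ and $\mathcal P'_\lambda$ *homogeneous*. The parts of a splitting are orthogonal. Since they are graded, their orthogonal projectors preserve every homogeneous space.

**Lemma 2 (Common Refinement).** Let $\{\mathcal U_i\}$ and $\{\mathcal V_j\}$ be splittings of $\mathcal W^\tau$. After omitting zero spaces, each $\mathcal U_i$ splits into the spaces $\mathcal U_i\cap\mathcal V_j$ and one jointly Gaussian space. The same holds for each $\mathcal V_j$.

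*Proof.* Let $P_i$ and $\tilde P_j$ be the projectors of the two splittings, and put $L_{ij}=\tilde P_jP_i$. Let $\mathcal G$ be the orthogonal complement of $\bigoplus_{i,j}(\mathcal U_i\cap\mathcal V_j)$. That sum is invariant under all $P_i$ and $\tilde P_j$, so $\mathcal G$ is too. The projector onto $\mathcal U_i\cap\mathcal V_j$ is $\lim_nL_{ij}^n$, which preserves homogeneous spaces. Hence $\mathcal G$, $P_i\mathcal G$ and $\tilde P_j\mathcal G$ are graded.

The equality $\|L_{ij}w\|=\|w\|$ forces $w\in\mathcal U_i\cap\mathcal V_j$. As $\mathcal G$ is finite-dimensional, there is $\theta<1$ such that every $L_{ij}$ has norm at most $\theta$ on $\mathcal G$.

Applying the two independence relations in turn gives $\chi(w)=\prod_{i,j}\chi(L_{ij}w)$. Iterating $n$ times gives
$$\chi(w)=\prod_\pi\chi(L_\pi w),$$
where $\pi$ runs over words of length $n$ in the letters $(i,j)$, and $L_\pi$ is the corresponding product.

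Write $w=w_0+\sum_{i,j}w_{ij}$, with $w_0\in\mathcal G$ and $w_{ij}\in\mathcal U_i\cap\mathcal V_j$. The word that repeats $(i,j)$ gives $L_\pi w=w_{ij}+L_\pi w_0$. Every nonconstant word gives $L_\pi w=L_\pi w_0$. Moreover,
$$\sum_\pi\|L_\pi w_0\|^2=\|w_0\|^2,\qquad\max_\pi\|L_\pi w_0\|\le\theta^n\|w_0\|.$$
On a finite-dimensional space of centered square-integrable variables, $\log\chi(h)=-\|h\|^2/2+o(\|h\|^2)$ as $h\to0$. The number of constant words does not depend on $n$. Letting $n\to\infty$ therefore yields
$$\chi(w)=e^{-\|w_0\|^2/2}\prod_{i,j}\chi(w_{ij}).$$
Thus $\mathcal G$ is Gaussian, and $\mathcal G$ and the intersections are mutually independent. The required Gaussian parts are $P_i\mathcal G$ and $\tilde P_j\mathcal G$. ∎

For a unit vector $\xi\in\mathcal H_\lambda$, define its *partner* $\xi'=T^*\xi/\lambda$. Then
$$\mathbb E[w\xi']=\lambda\,\mathbb E[w\xi],\qquad \mathbb E[w'\xi]=\lambda\,\mathbb E[w'\xi']\qquad(w\in L^2(x),\ w'\in L^2(x')).\tag{5}$$
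If a graded space contains $\xi$ and $\xi'$, their orthogonal complement in it is graded. Indeed, by (5) it is spanned by the vectors $w-\mathbb E[w\xi]\xi$ and $w'-\mathbb E[w'\xi']\xi'$, where $w,w'$ run over homogeneous vectors of the space.

**Lemma 3 (Irreducible Factors).** Let factor $i$ be irreducible, and put $\mathcal W_i=\bigcup_\tau\mathcal W_i^\tau$.

- (a) Fix $\tau_0\le\rho_i$. For all sufficiently small $\tau$, every splitting of $\mathcal W_i^\tau$ has a part that contains $\mathcal W_i^{\tau_0}$.
- (b) If the factor is Gaussian, then $\mathcal W_i=\operatorname{span}(\xi_i,\xi_i')$. Otherwise $\mathcal W_i^\tau$ is not jointly Gaussian for all sufficiently small $\tau$.

*Proof.* By Proposition 1.2, a splitting of $\mathcal W_i$ into two parts would generate a decomposition (1). So no such splitting exists.

(a) Suppose that the claim fails along $\tau_n\to0$. The space $\mathcal W_i^{\tau_0}$ is the sum of its intersections with the parts of each splitting. So for each $n$, some part has a projector $E_n$ whose restriction to $\mathcal W_i^{\tau_0}$ is neither zero nor the identity.

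Each $E_n$ preserves the finite-dimensional spaces $\mathcal P_{i,\lambda}$ and $\mathcal P_{i,\lambda}'$ on which it is defined. A diagonal subsequence converges on all of them to an orthogonal projector $E$ on $\mathcal W_i$, with graded range and kernel. The rank of a projector is its trace, so the restriction of $E$ to $\mathcal W_i^{\tau_0}$ is again neither zero nor the identity.

Passing to the limit in the independence relation gives $\chi(w)=\chi(Ew)\chi(w-Ew)$ for all $w\in\mathcal W_i$. Thus the range and kernel of $E$ split $\mathcal W_i$, a contradiction.

(b) For a Gaussian factor, (4) shows that the canonical functions are those of $(\xi_i,\xi_i')$. The proof of Corollary 1 gives the first claim.

Conversely, suppose that $\mathcal W_i$ is jointly Gaussian. Take a unit $\xi\in\mathcal H_{i,\rho_i}$ and its partner $\xi'$. Both lie in $\mathcal W_i$ by Proposition 1.3. Their orthogonal complement in $\mathcal W_i$ is graded and independent of them, so it is zero. By Proposition 1.2, the factor is Gaussian. Since the spaces $\mathcal W_i^\tau$ increase to $\mathcal W_i$, the second claim follows. ∎

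We now prove the three parts of the theorem.

**1. Separation.** The statement for a smaller $\tau_0$ implies the statement for a larger one, by intersection. By Lemma 3(b), we may therefore assume that $\mathcal W_i^{\tau_0}$ is not jointly Gaussian for any non-Gaussian factor $i$. Choose $\tau_1$ so that Lemma 3(a) holds for all $i$ and all $\tau\le\tau_1$.

Let $\{\mathcal V_j\}$ be any splitting of $\mathcal W^\tau$, and apply Lemma 2 with $\mathcal U_i=\mathcal W_i^\tau$. For a non-Gaussian factor $i$, one part of the resulting splitting of $\mathcal W_i^\tau$ contains $\mathcal W_i^{\tau_0}$. It cannot be the Gaussian part. Hence
$$\mathcal W_i^{\tau_0}\subseteq\mathcal W_i^\tau\cap\mathcal V_{j(i)}\quad\text{for some }j(i).\tag{6}$$

Now suppose that $\{\mathcal V_j\}$ is finest. Then Lemma 2 forces $\mathcal V_{j(i)}\subseteq\mathcal W_i^\tau$, so $\mathcal V_{j(i)}\cap\mathcal W^{\tau_0}=\mathcal W_i^{\tau_0}$.

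The spaces $\mathcal V_j\cap\mathcal W^{\tau_0}$ form an orthogonal decomposition of $\mathcal W^{\tau_0}$. The remaining ones therefore sum to $\Gamma$, the span of $\xi_i,\xi_i'$ over all Gaussian factors. Consider a remaining part $\mathcal V_j$ with nonzero intersection. Exchanging the views if necessary, it contains a unit $\xi\in\Gamma\cap\mathcal P_\lambda$ for some $\lambda$.

The partner $\xi'$ lies in $\Gamma\cap\mathcal P_\lambda'$. By (5), it is orthogonal to $\mathcal V_l\cap\mathcal P'_\lambda$ for every $l\ne j$, so $\xi'\in\mathcal V_j$. The space $\Gamma$ is Gaussian and independent of the other factors. Hence $(\xi,\xi')$ is independent of its orthogonal complement in $\mathcal W^\tau$. As $\mathcal V_j$ does not split, $\mathcal V_j=\operatorname{span}(\xi,\xi')$.

The vectors $\xi$ so obtained form an orthonormal basis of each $\Gamma\cap\mathcal P_\lambda$. Together with their partners, they define a Gaussian rotation.

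**2. Explicit width.** Let factor $i$ be leading-injective, and let $\tau\le\rho_i$. The spaces $\mathcal P_{i,\rho_i}$ and $\mathcal P'_{i,\rho_i}$ are lines. So in any splitting of $\mathcal W_i^\tau$, each of $\psi_i$ and $\psi_i'$ lies in a single part. They are correlated, so they lie in the same part. That part generates $\sigma(s_i,s_i')$, so there is no other part.

Also, if $\mathcal W_i^\tau$ is jointly Gaussian, then the factor is Gaussian, with $\xi_i=\psi_i$ and $\xi_i'=\pm\psi_i'$. Both conclusions of Lemma 3 thus hold without lowering the cutoff, and the proof of part 1 works with $\tau_1=\tau_0$.

**3. Uniqueness.** The latents of a second model are Borel functions of $x$ and $x'$, so both models can be placed on one probability space. The primitive spaces depend only on $(x,x')$. By Proposition 1, the spaces $\tilde{\mathcal W}_j^\tau$ of the second model split $\mathcal W^\tau$ for all small $\tau$.

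Let factor $i$ be non-Gaussian. Relation (6) holds for every splitting, so for each small $\tau_0$ we have $\mathcal W_i^{\tau_0}\subseteq\tilde{\mathcal W}_j$ for some $j$. These nonzero spaces are nested, so $j$ does not depend on $\tau_0$. Hence $\mathcal W_i\subseteq\tilde{\mathcal W}_j$.

Factor $j$ of the second model is then non-Gaussian. By symmetry, $\tilde{\mathcal W}_j\subseteq\mathcal W_l$ for some $l$, and necessarily $l=i$. Thus the non-Gaussian factors correspond bijectively. By Proposition 1.2, corresponding factors have the same shared parts.

Taking orthogonal complements shows that both models have the same space $\Gamma$. Their Gaussian variables of correlation $\lambda$ are two orthonormal bases of $\Gamma\cap\mathcal P_\lambda$. Applying $T^*/\lambda$ shows that the same orthogonal matrix relates the partners. ∎

### B.5 Proof of Theorem 3

We use two elementary facts.

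- **(F1)** For real symmetric matrices $X,Y$ and a Lipschitz function $F$, we have $\|F(X)-F(Y)\|_{\rm HS}\le\operatorname{Lip}(F)\|X-Y\|_{\rm HS}$. This follows by taking matrix entries between eigenbases of $X$ and $Y$.
- **(F2)** Let two subspaces of equal finite dimension have projectors $\Pi,\tilde\Pi$. For any orthonormal basis $v$ of the first, some orthonormal basis $e$ of the second satisfies $\|v-e\|_{L^2}\le\|\Pi-\tilde\Pi\|_{\rm HS}$. This follows from $2(1-\cos\vartheta)\le2\sin^2\vartheta$ for each principal angle $\vartheta$.

Implied constants depend only on the latent law, $\tau$ and $k$. We take $K$ so large that each of the finitely many $O(\delta)$ errors below is at most $K\delta\le\eta$. We take $\eta_0$ so small that $\delta\le1$ and $\eta$ is small compared with every fixed positive gap used below, including $\tau-\lambda_{N+1}$.

**Step 1: sampling errors.** In part 2, the empirical cross-covariance $\hat C$ satisfies $\mathbb E\|\hat C-C\|_{\rm HS}^2\le B^2/n$, where $C=\mathbb E[zz'^\top]$. Conditionally on the first sample, each entry of the matrices $G$ is an average of independent variables bounded by one. By Chebyshev's inequality, with probability at least $1-\alpha$ all sampling errors are $O(B/\sqrt{\alpha n})$. We work on this event. In part 1 there are no sampling errors, and $\hat C=C$.

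**Step 2: the blocks.** By Lemma 1 and Weyl's inequality, the singular values of $\hat C$ are within $O(\delta)$ of $\lambda_1,\dots,\lambda_k$. Thus R1 keeps exactly $N$ coordinates, and its blocks correspond to the levels.

For each block, the spectral projectors of $\hat C\hat C^\top$ and $CC^\top$ are values of one fixed Lipschitz function. By (F1), they differ by $O(\delta)$. Since $b\mapsto b^\top z$ is an isometry, Lemma 1 and (F2) give orthonormal bases of the spaces $\mathcal H_\lambda$ whose concatenation $e$ satisfies $\|\bar z-e\|_{L^2}=O(\delta)$.

**Step 3: the regressions.** Let $G^e$ and $M^e$ be the matrices of R2 computed from $e$, with exact expectations and zero tolerance. Changing the bases conjugates $G_{qq}^e$ and $M^e$ by orthogonal matrices. Their spectra therefore depend only on the latent law and $\tau$.

For a monomial $p$ of degree at most four, the function $p(t)/(1+|t|^2)^2$ is bounded and Lipschitz. Hence $G=G^e+O(\delta)$ for each matrix $G$ in R2.

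Each eigenvalue of $G_{qq}$ is now either at most $\eta$, or within $O(\delta)$ of a nonzero eigenvalue of $G_{qq}^e$. On both spectra, the thresholded inverse agrees with one fixed Lipschitz function. By (F1), $M=M^e+O(\delta)$.

The same argument shows that the projector selected in R3 is within $O(\delta)$ of the projector onto the range of $M^e$. In particular, their ranks agree.

**Step 4: latent recovery.** By the proof of Theorem 1, the range of $M^e$ represents $\mathcal P_\lambda$. Steps 2 and 3 show that the projector onto the span of each output block is within $O(\delta)$ of the projector onto $\mathcal P_\lambda$. Now (F2) and Proposition 1.1 give the stated bound. ∎

## C Proof of Proposition 3

Put $s=a+c$ and $s'=b+c$, and let $p_a,p_c,p_s$ be the densities of $a,c,s$. Then
$$\iint\frac{\big(p_c(u)\,p_a(t-u)\big)^2}{p_c(u)\,p_s(t)}\,du\,dt\le\|p_a\|_\infty\int_{\{p_s>0\}}dt<\infty .$$
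So conditional expectation from $L^2(c)$ to $L^2(s)$ is Hilbert–Schmidt. The operator of $(s,s')$ factors through it, and is therefore compact.

Let $h(s)$ be centered and square-integrable, and put $n=n_a+n_c$. Consider the Hoeffding decomposition of $h(s)$ in the $n$ summands of $s$. By symmetry, all components of order $j$ have the same variance $v_j$. Thus
$$\|h\|^2=\sum_{j=1}^n\binom njv_j,\qquad \|\mathbb E[h\mid c]\|^2=\sum_{j=1}^n\binom{n_c}jv_j .$$
For $2\le j\le n$ we have $\binom{n_c}j/\binom nj<n_c/n$. Hence $\|\mathbb E[h\mid c]\|^2\le(n_c/n)\|h\|^2$.

Equality requires $h(t_1+\dots+t_n)=\sum_ju(t_j)$ almost everywhere on the open cube, for some function $u$. Both sides are locally integrable, because the density is positive and continuous. Applying $\partial_1\partial_2$ in the sense of distributions shows that the second derivative of $h$ vanishes. So $h$ is affine.

The same holds for a centered function $\tilde h(s')$, with $n_b$ in place of $n_a$. Conditional independence and the Cauchy–Schwarz inequality give
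$$\mathbb E[h\tilde h]=\mathbb E\big[\mathbb E[h\mid c]\,\mathbb E[\tilde h\mid c]\big]\le\frac{n_c\,\|h\|\,\|\tilde h\|}{\sqrt{(n_a+n_c)(n_b+n_c)}}.$$
The centered variables $s$ and $s'$ attain equality, and any nonzero pair that attains it is affine. ∎
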